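# Short Proofs of the Uniqueness Criteria for Networked Public Goods Games with Convex Costs, with a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

In a networked public goods game, each player chooses an effort from a compact interval. She receives a concave value from a weighted sum of all efforts and pays a convex cost for her own. Cheng, Deng and Ma (WWW 2025) showed that a Nash equilibrium (NE) exists, and stated three sufficient conditions for its uniqueness. These concern networks with weak interactions, networks near the all-ones matrix, and networks near a positive definite matrix, each with curvature assumptions on values and costs.

We replace their near-potential machinery by one comparison of a player's marginal value and marginal cost at two equilibria. The first and third criteria then follow in a few lines each, exactly as stated. The second criterion is false as stated, and we give a two-player counterexample. The same comparison proves it once we add the joint strong concavity that the original proof takes for granted. These proofs use no second derivatives, auxiliary games or fixed-point theorems.

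## 1 Introduction

Open-source software, shared databases and online encyclopedias benefit people who did not help to produce them. A contributor therefore has a reason to do less when those around her do more. Bramoullé and Kranton [5] modeled this behavior as a game on a network, with identical players and linear costs. Such a game can have many equilibria, so it matters which networks and preferences determine the outcome uniquely.

Cheng, Deng and Ma [8] studied this question for heterogeneous players, convex costs and arbitrary real weights. Their central results are an existence theorem and three uniqueness theorems. They obtain uniqueness from a lemma on *near-potential games*, which they prove through Rosen's theory [16] and again through Banach's theorem. Each application needs its own potential and its own estimates. The third also needs an auxiliary game and a Lipschitz bound for a parametrized maximizer.

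This paper gives a direct argument. Suppose a player works harder in one equilibrium than in another. Her marginal cost there is at least as large, so her marginal value is too. If her utility is strictly concave in her own effort, her total gain there cannot be larger. This observation and its quantitative form are all that uniqueness requires.

### 1.1 Results and Techniques

Theorems 3.1, 3.3, 3.4 and 3.5 below carry the same numbers as their counterparts in [8].

Our tool is Lemma 3.2, the comparison just described. From it we prove Theorem 3.3 (weak interactions) and Theorem 3.5 (near a positive definite matrix) under the original hypotheses. Each proof sums the lemma over the players and bounds one quadratic form.

Theorem 3.4 of [8] (near the all-ones matrix) cannot be proved as printed, because Example 1 satisfies its hypotheses and has a continuum of equilibria. The original proof infers that a function is jointly strongly concave from its strong concavity in each variable. We add that joint concavity as a hypothesis and prove the resulting statement.

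Under any of the three sets of hypotheses, existence follows from the intermediate value theorem (Proposition 3.6). These results thus rest on no outside theorem beyond elementary calculus and linear algebra. Existence for an arbitrary game (Theorem 3.1) uses Brouwer's theorem, as in [8], but needs no perturbation or limit. That argument is classical, and we include it for completeness.

Finally, for the quadratic game on a sparse random network studied in [8], we lower the sufficient cost curvature from order $\sqrt n$ to order $\log n/\log\log n$. We do not revisit the results of [8] on dynamics or comparative statics.

### 1.2 Related Works

**Networked Public Goods Games.** Bergstrom, Blume and Varian [3] derived uniqueness for a single public good from normality, which restricts the slopes of best responses. Allouch [1] extended this approach to networks. For linear best responses, Bramoullé, Kranton and D'Amours [6] gave a lowest-eigenvalue condition. For linear costs, Naghizadeh and Liu [14] gave a P-matrix condition through linear complementarity, and Bayer, Kozics and Szőke [2] treated weak interactions by contraction.

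The content of Lemma 3.2(a) is familiar from this literature: best responses have slope between $-1$ and $0$ in the spillover. Ghosh [12, §3.6] uses that fact to study dynamics with convex costs.

**Concave Games and Variational Inequalities.** Comparing first-order conditions at two equilibria is the method of Rosen [16] and of the theory of variational inequalities [9]. Sign reversal as a test for uniqueness goes back to Fiedler and Pták [10] and Gale and Nikaidô [11]. The closest general framework is that of Parise and Ozdaglar [15], who verify monotonicity and P-function properties of network games through second derivatives. Bracale and Michailidis [4] give contraction and monotonicity conditions for bilinear interactions.

We claim none of these ideas. Our contribution is a form of the comparison that needs neither a Jacobian nor a best-response function, the deduction of the criteria of [8] from it, and the correction of the second criterion.

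## 2 Models

There are $n$ players. Player $i$ chooses an effort $x_i\in X_i=[\underline x_i,\bar x_i]$, and $X=\prod_i X_i$. The network is a real matrix $W=(w_{ij})$ with $w_{ii}=1$. The *gain* of player $i$ is $(Wx)_i$, which ranges over an interval $K_i$. Her *spillover* is $\sum_{j\ne i}w_{ij}x_j$, which ranges over an interval $D_i$. Her utility is
$$u_i(x)=f_i\big((Wx)_i\big)-c_i(x_i),$$
where $f_i$ is concave on $K_i$, $c_i$ is convex on $X_i$, and both are continuously differentiable. We call this game $G$. In [8] these functions are also twice differentiable and strictly increasing, which we do not need.

Player $i$ *best responds* at $x$ if $x_i$ maximizes $u_i(\cdot,x_{-i})$. An NE is a profile at which every player best responds. Write
$$g_i(x)=f_i'\big((Wx)_i\big)-c_i'(x_i).$$
Since $u_i$ is concave in $x_i$, player $i$ best responds at $x$ if and only if
$$g_i(x)\,(t-x_i)\le 0\qquad\text{for all }t\in X_i. \tag{1}$$

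**Definition 2.1 ($\mu$-concavity).** A differentiable function $\varphi$ on a convex set is *$\mu$-concave* if, for all $x,y$ in that set,
$$\varphi(y)\le\varphi(x)+\langle\nabla\varphi(x),y-x\rangle-\tfrac{\mu}{2}\|y-x\|^2 .$$

Adding this inequality to the one with $x$ and $y$ exchanged gives
$$\mu\|y-x\|^2\le\langle\nabla\varphi(x)-\nabla\varphi(y),\,y-x\rangle. \tag{2}$$

We write $\sigma_{\max}(M)$ for the largest singular value of a matrix $M=(m_{ij})$. If $|a_{ij}|\le m_{ij}$ for all $i,j$, then for every $h\in\mathbb R^n$,
$$\Big|\sum_{i,j}a_{ij}h_ih_j\Big|\le\sum_{i,j}m_{ij}|h_i||h_j|\le\sigma_{\max}(M)\,\|h\|^2. \tag{3}$$

The constants called $c,c^1,c^2$ in [8] are called $\mu,\ell_1,\ell_2$ here. As there, the weights $\gamma_i$ below are positive.

## 3 Equilibrium Solutions

### 3.1 Existence of Nash Equilibrium

Brouwer's theorem [7] says that a continuous map from a nonempty compact convex subset of $\mathbb R^n$ to itself has a fixed point. We apply it through the standard projection argument for variational inequalities [9, 13].

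**Theorem 3.1.** *The game $G$ has an NE.*

*Proof.* Let $T_i(x)$ be the point of $X_i$ nearest to $x_i+g_i(x)$. The map $T:X\to X$ is continuous, so it has a fixed point $x$. There, $g_i(x)>0$ forces $x_i=\bar x_i$, and $g_i(x)<0$ forces $x_i=\underline x_i$. Hence (1) holds for every $i$. ∎

### 3.2 Uniqueness of Nash Equilibrium

For two profiles $x,y\in X$, we write throughout
$$h=y-x,\qquad \Delta_i=c_i'(y_i)-c_i'(x_i).$$

**Lemma 3.2 (Comparison).** *Suppose that $u_i$ is strictly concave in $x_i$, and that player $i$ best responds at both $x$ and $y$. Then:*

*(a) $h_i\,(Wh)_i\le0$;*

*(b) if $f_i'$ is $A$-Lipschitz, then $h_i\Delta_i\le -A\,h_i\,(Wh)_i$.*

*Proof.* Both claims are trivial if $h_i=0$, and both are symmetric in $x$ and $y$. So let $x_i<y_i$, and put $k=(Wx)_i$ and $l=(Wy)_i$. The player could raise her effort at $x$ and lower it at $y$. Thus (1) and the convexity of $c_i$ give
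$$f_i'(k)\le c_i'(x_i)\le c_i'(y_i)\le f_i'(l). \tag{4}$$

Suppose $l>k$. Since $f_i'$ is nonincreasing, equality holds throughout (4). Then $f_i'$ on $[k,l]$ and $c_i'$ on $[x_i,y_i]$ equal the same constant. So $u_i(\cdot,x_{-i})$ is constant just to the right of $x_i$, contradicting strict concavity. Hence $l\le k$, which is (a).

By (4), $\Delta_i\le f_i'(l)-f_i'(k)\le A(k-l)$. Multiplying by $h_i$ gives (b). ∎

We now turn to the three criteria. In each proof, $x$ and $y$ are equilibria and we show that $h=0$. Existence comes from Theorem 3.1, or from Proposition 3.6 below.

**Theorem 3.3 (Weak interactions).** *Suppose that the following conditions hold:*

1. *$t\mapsto\gamma_i\big(f_i(t+d)-c_i(t)\big)$ is $\mu$-concave on $X_i$, for all $i$ and all $d\in D_i$;*
2. *every $f_i'$ is $L_0$-Lipschitz;*
3. *$\mu>L_0\,\sigma_{\max}(\Sigma)$, where $\Sigma$ has entries $\sigma_{ij}=\sum_{k\ne i}\gamma_k|w_{ki}w_{kj}|$.*

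*Then $G$ has exactly one NE.*

*Proof.* Since $\mu>0$, Lemma 3.2 applies to every player. Fix $d\in D_i$. Using (2), then condition 2, then Lemma 3.2(b), we get
$$
\begin{aligned}
\mu h_i^2&\le\gamma_ih_i\big(f_i'(x_i+d)-f_i'(y_i+d)\big)+\gamma_ih_i\Delta_i\\
&\le\gamma_iL_0\big(h_i^2-h_i(Wh)_i\big)=-L_0\sum_{j\ne i}\gamma_iw_{ij}h_ih_j .
\end{aligned}
$$
For $j\ne i$, the number $\gamma_i|w_{ij}|$ is the term $k=i$ of the sum defining $\sigma_{ji}$, so it is at most $\sigma_{ji}$. Summing over $i$ and applying (3) with $M=\Sigma^{T}$ gives $\mu\|h\|^2\le L_0\,\sigma_{\max}(\Sigma)\|h\|^2$. Hence $h=0$. ∎

*Remark 3.1.* The proof in [8] needs the weighted welfare $\sum_i\gamma_iu_i$ to be jointly strongly concave, and does not verify this. The proof above has no such requirement.

In the next theorem, conditions 1–3 are those of [8, Theorem 3.4], and condition 4 is our addition. The function $f$ is defined on an interval containing every $K_i$ and every total effort $\sum_j x_j$.

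**Theorem 3.4 (Near the all-ones matrix, corrected).** *Suppose that the following conditions hold:*

1. *$\gamma_if_i'-f'$ is $\sigma_i$-Lipschitz on $K_i$, for all $i$;*
2. *$t\mapsto f(t+d)-\gamma_ic_i(t)$ is $\mu$-concave on $X_i$ for all $i$ and all $d\in D_i$, while $f'$ is $\ell_1$-Lipschitz and $f''$ is $\ell_2$-Lipschitz;*
3. *$\mu>\sigma_{\max}(B)$, where $B$ has entries*
$$\beta_{ij}=\sigma_i|w_{ij}|+\ell_1|w_{ij}-1|+\ell_2\sum_k|w_{ik}-1|\max\{-\underline x_k,\bar x_k\};$$
4. *$\Phi(x)=f\big(\sum_jx_j\big)-\sum_j\gamma_jc_j(x_j)$ is $\mu$-concave on $X$.*

*Then $G$ has exactly one NE.*

*Proof.* The last term of $\beta_{ij}$ is nonnegative, so $\sigma_i\le\beta_{ii}\le\sigma_{\max}(B)<\mu$. By conditions 1 and 2, $\gamma_iu_i$ is $(\mu-\sigma_i)$-concave in $x_i$, and $\gamma_if_i'$ is $(\ell_1+\sigma_i)$-Lipschitz. Thus Lemma 3.2(b) applies with $A=(\ell_1+\sigma_i)/\gamma_i$. Using (2) for $\Phi$, then the lemma, then (3), we get
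$$
\begin{aligned}
\mu\|h\|^2&\le\Big(f'\big(\textstyle\sum_jx_j\big)-f'\big(\sum_jy_j\big)\Big)\displaystyle\sum_ih_i+\sum_i\gamma_ih_i\Delta_i\\
&\le\ell_1\Big(\sum_ih_i\Big)^2-\sum_i(\ell_1+\sigma_i)\,h_i(Wh)_i\\
&=\sum_{i,j}\big(\ell_1(1-w_{ij})-\sigma_iw_{ij}\big)h_ih_j\;\le\;\sigma_{\max}(B)\,\|h\|^2 .
\end{aligned}
$$
Hence $h=0$. ∎

*Remark 3.2.* Condition 4 holds, for instance, if $f$ is concave and each $-\gamma_ic_i$ is $\mu$-concave. The proof never uses $f''$, so the hypothesis on $f''$ and the last term of $\beta_{ij}$ can both be deleted.

The proof in [8] asserts that condition 4 follows from condition 2. It does not, and the conclusion fails without it.

**Example 1.** Fix $0\le\varepsilon<1$. Take two players with $X_i=[0,1]$, $w_{12}=w_{21}=1+\varepsilon$, and
$$f_1(k)=f_2(k)=f(k)=3k-\tfrac12k^2,\qquad c_i(t)=2t+\tfrac{\varepsilon}{2}t^2 .$$
These functions are smooth and strictly increasing on $K_i=[0,2+\varepsilon]$ and $X_i$ respectively, so the game belongs to the model of [8].

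Conditions 1–3 hold with $\gamma_i=1$, $\sigma_i=0$, $\ell_1=1$, $\ell_2=0$ and $\mu=1+\varepsilon$, because
$$B=\begin{pmatrix}0&\varepsilon\\ \varepsilon&0\end{pmatrix},\qquad\sigma_{\max}(B)=\varepsilon<\mu .$$
However, $g_1(x)=g_2(x)=1-(1+\varepsilon)(x_1+x_2)$. Every $x\in X$ with $x_1+x_2=1/(1+\varepsilon)$ is therefore an NE.

For $\varepsilon>0$ the costs are even strongly convex. Moreover, conditions 1, 2 and 4 then hold with $\mu=\varepsilon=\sigma_{\max}(B)$. So the strict inequality in condition 3 of the corrected theorem cannot be relaxed.

**Theorem 3.5 (Near a positive definite matrix).** *Suppose that the following conditions hold:*

1. *$W^0=(w^0_{ij})$ is symmetric, with $w^0_{ii}=1$ and least eigenvalue $\sigma_0>0$;*
2. *$c_i'$ is $L_i$-Lipschitz, for all $i$;*
3. *$f_i$ is $C_i$-concave with $C_i>0$, for all $i$;*
4. *$\sigma_0>\sigma_{\max}(\Sigma)$, where $\sigma_{ii}=0$ and $\sigma_{ij}=2L_i|w_{ij}|/C_i+|w^0_{ij}-w_{ij}|$ for $j\ne i$.*

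*Then $G$ has exactly one NE.*

*Proof.* By condition 3, Lemma 3.2(a) applies to every player. Also $|w_{ij}-w^0_{ij}|\le\sigma_{ij}$ for all $i,j$. Summing the lemma over $i$ and using (3), we get
$$0\ge h^TWh=h^TW^0h+h^T(W-W^0)h\ge\big(\sigma_0-\sigma_{\max}(\Sigma)\big)\|h\|^2 .$$
Hence $h=0$. ∎

*Remark 3.3.* Condition 2 and the term $2L_i|w_{ij}|/C_i$ play no role. If each $u_i$ is strictly concave in $x_i$, Lemma 3.2(a) gives uniqueness whenever no $h\ne0$ satisfies $h_i(Wh)_i\le0$ for all $i$. This property characterizes the matrices whose principal minors are all positive [10]. It is the condition found in [14] for linear costs.

*Remark 3.4.* The game equivalence of [8] is a change of variables $x_i\mapsto d_ix_i+b_i$, with $d_i>0$, that preserves utilities. It therefore preserves the number of equilibria. So [8, Corollary 3.7] also follows, with Theorem 3.4 read in its corrected form.

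We close this section by removing Brouwer's theorem from the three criteria, through a standard induction on the coordinates.

**Proposition 3.6.** *Under the hypotheses of Theorem 3.3, 3.4 or 3.5, the existence of an NE follows from the intermediate value theorem.*

*Proof.* Call $x$ an *$m$-equilibrium* if players $1,\dots,m$ best respond at $x$. The three proofs use the equilibrium property only through inequalities (a) and (b), which are trivial when $h_i=0$. So they also show that two $m$-equilibria agreeing in coordinates $m+1,\dots,n$ are equal.

We prove by induction on $m$ that every choice of those coordinates extends to an $m$-equilibrium. The case $m=0$ is trivial. For $m\ge1$, fix the coordinates beyond $m$. For $t\in X_m$, let $x(t)$ be the unique $(m-1)$-equilibrium with these coordinates and with $x_m=t$.

By (1), the map $t\mapsto x(t)$ has a closed graph. Since $X$ is compact, the map is continuous. The continuous function $g_m(x(t))$ is thus nonpositive at $\underline x_m$, or nonnegative at $\bar x_m$, or zero somewhere in between. In each case (1) holds for player $m$ at that point, which gives an $m$-equilibrium. Taking $m=n$ finishes the proof. ∎

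## 4 Case Study

Consider the example of [8, §4.2]. Every player has efforts in $[0,\bar x]$ and cost $c_0t^2/2$. Her value is $ak-bk^2$ for $k\le a/(2b)$ and is constant beyond that point. Here $a,b,c_0>0$ and $w_{ij}\in\{0,1\}$. Each utility is strictly concave in the player's own effort, and the marginal value is $2b$-Lipschitz. Put $\deg_i=\sum_{j\ne i}w_{ij}$ and $r=\lceil1+c_0/(2b)\rceil$.

**Theorem 4.1.** *This game has exactly one NE if $W$ is upper triangular, or if $\deg_i<r$ for all $i$. If the off-diagonal entries of $W$ are independent and each equals $1$ with probability $p_0/n$, then the NE is unique with probability at least $1-np_0^{\,r}/r!$.*

*Proof.* An NE exists by Theorem 3.1. Suppose two equilibria differ by $h\ne0$.

If $W$ is upper triangular, take the largest $i$ with $h_i\ne0$. Then $(Wh)_i=h_i$, contradicting Lemma 3.2(a).

For general $W$, take $i$ with $|h_i|$ maximal. Lemma 3.2(b) gives
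$$\Big(1+\frac{c_0}{2b}\Big)h_i^2\le-\sum_{j\ne i}w_{ij}h_ih_j\le\deg_i\cdot h_i^2 ,$$
so $\deg_i\ge r$. In the random network, some player has degree at least $r$ with probability at most $n\binom{n-1}{r}(p_0/n)^r\le np_0^{\,r}/r!$. ∎

*Remark 4.1.* Fix $p_0,\eta>0$. Since $r!\ge(r/e)^r$, the failure probability tends to zero as $n\to\infty$ whenever
$$\frac{c_0}{2b}\ge(1+\eta)\frac{\log n}{\log\log n}.$$
Theorem 4.2 of [8] requires a ratio of order $\sqrt n$ to reach probability $1/2$. The remark following it anticipates a polylogarithmic bound, which Theorem 4.1 confirms.

## 5 Conclusion

One chain of inequalities, (4), underlies all three uniqueness criteria. It proves the first and third as stated in [8], and the second once a missing joint concavity hypothesis is supplied. The proofs also show that the bound on $f''$ in the second criterion, and the bound on the curvature of costs in the third, are unnecessary.
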